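# Maximal Measurement Thresholds for Hadamard-Deformed Topological and Low-Rate Symmetric Stabilizer Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Yoshida observed that many quantum codes keep their encoded information when all but a tiny random fraction of the qubits are measured. They asked whether every 2D topological code does so for some measurement frequencies. We show that the answer is no as posed, but yes for stabilizer codes in every dimension once Hadamard gates are applied to a fixed set of qubits. Precisely, every family of geometrically local qubit stabilizer codes with distance $d\gg\log n$ has a Hadamard deformation with measurement threshold one. The same deformation has a 50% dephasing threshold, and a threshold of at least $\frac12-O(\eta^{-1/(2D)}\log\eta)$ at noise bias $\eta$ in $D$ dimensions. If the distance grows polynomially, a polynomial-time decoder attains these bounds. Without assuming locality, we prove that every qubit-transitive family of $[[n,k]]$ stabilizer codes with $k\log^2(2k)=o(n)$ has a Hadamard deformation with measurement threshold one and a 50% pure-dephasing threshold. For Hadamard deformations, this $o(n)$ cannot be replaced by $O(n)$.

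## I. Introduction

The cat code $\alpha|0\rangle^{\otimes n}+\beta|1\rangle^{\otimes n}$ is the standard example of a fragile encoding, since one $Z$ measurement destroys it. Yet if $n-1$ of its qubits are measured in the $X$ basis, the last qubit still holds the logical state. Fragility under measurement thus belongs to a code together with a basis. It is natural to ask which codes have a basis in which they are this robust.

Lee and Yoshida [1] introduced the measurement threshold $p_m^{th}$, the largest probability with which each qubit can be measured without loss of the encoded information. They found $p_m^{th}=1$ in several concatenated, topological and holographic examples. Phase diagrams of particular codes were also computed in [2, 3]. Ref. [1] closes with the question of whether every 2D topological code reaches $p_m^{th}=1$ for some relative frequencies of $X$, $Y$ and $Z$ measurements.

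A parallel question arises for biased noise. Single-qubit Clifford gates preserve the parameters and geometry of a code, but can raise its dephasing threshold to the maximal value of 50%. Such deformations have been found one code at a time: for the surface code [4, 5], the color code [6], and six 3D codes [7]. Random deformations were studied in [8]. The most general result we know is due to Das et al. [9], who ask how widely this behavior can be engineered. They give sufficient conditions on the pure-$Z$ logical operators of a deformed code, but a deformation meeting those conditions must still be found for each family. The 50% proofs in these works concern infinite bias.

In this paper we prove existence theorems for both questions. A *Hadamard deformation* applies a Hadamard gate to each qubit of a fixed set. Measuring the deformed code in the $Z$ basis amounts to measuring the original code in a fixed pattern of $X$ and $Z$. We show that a family of qubit stabilizer codes has a Hadamard deformation with $p_m^{th}=1$ and a 50% dephasing threshold in each of three cases:

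1. The codes are geometrically local in a fixed dimension, and $d/\log n\to\infty$.
2. The automorphism group is transitive on the qubits, and $k\log^2(2k)=o(n)$.
3. No set $A$ of qubits holds more than $\rho|A|$ logical qubits, and $\rho\log^2(2k)\to0$.

The first case needs no CSS structure, translation invariance or bound on $k$. In this case the result is also stable against a constant rate of erasures or of $X$ and $Y$ errors, so the threshold tends to 50% as the bias grows. The other two cases allow checks of any weight.

Section II fixes the noise models and the basic deformation lemma. Section III treats local codes and gives a counterexample to the literal question of [1]. Section IV treats nonlocal codes, and section V lists what remains open.

## II. Some facts about deformed codes

We identify Pauli operators modulo phases with $\mathbb F_2^{2n}$, and write $\omega$ for the commutation form. A subspace is *isotropic* if $\omega$ vanishes on it. A code has stabilizer group $\mathcal S$, normalizer $\mathcal N=\mathcal S^\perp$, $k\ge1$ logical qubits and distance $d$. We identify $x\in\mathbb F_2^n$ with its support, and write $Z(x)$ for the product of $Z$ over $x$. Our main object is the classical code

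$$\mathcal C_Z=\{x\in\mathbb F_2^n: Z(x)\in\mathcal N\}.$$

### A. Two noise models

**Monitoring:** Each qubit is independently erased with probability $\gamma$, measured in the $Z$ basis with probability $p-\gamma$, and otherwise untouched. The locations are known. Call a Pauli operator *exposed* if it is $I$ on untouched qubits and $I$ or $Z$ on measured qubits.

The exposed operators form a group whose span contains the Kraus operators. By the Knill–Laflamme conditions, the information is retained unless a nontrivial logical operator is exposed. We call that event failure. For $\gamma=0$ this is the criterion of [1], and $p_m^{th}$ is the supremum of $p$ for which the failure probability tends to zero.

**Pauli noise:** Each qubit independently suffers $X$, $Y$ or $Z$ with probabilities $p_X,p_Y,p_Z$, and a decoder is given the exact syndrome. Put $p=p_X+p_Y+p_Z<\frac12$ and $\gamma=p_X+p_Y$. The bias is $\eta=p_Z/\gamma$, and the threshold in $p$ is $p^{th}(\eta)$. Pure dephasing is $\eta=\infty$.

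We treat the two models together. A set $F$ is *spoiled* if none of its qubits is untouched (monitoring), or if at least half of them carry errors (Pauli noise). Using the Chernoff bound in the second case,

$$\Pr[F\text{ spoiled}]\le z^{|F|},\qquad z=\begin{cases}p&\text{for monitoring},\\ 2\sqrt{p(1-p)}&\text{for Pauli noise}.\end{cases}\tag{1}$$

An erasure, $X$ error or $Y$ error is called a *defect*. Each qubit has one with probability $\gamma$.

### B. Removing $Z$-type operators

The following is the standard first step in bringing a stabilizer state to graph form [10].

**Lemma 1.** *For every isotropic $T\subseteq\mathbb F_2^{2n}$, Gaussian elimination finds a Hadamard deformation after which $T$ contains no nonzero $Z$-type operator.*

*Proof.* Let $T_Z$ be the subspace of $Z$-type elements of $T$. Choose a set $J$ of qubits such that restriction to $J$ maps $T_Z$ bijectively onto $\mathbb F_2^J$, and apply Hadamard gates on $J$.

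Suppose $t\in T$ becomes $Z$-type. Then its original $X$ part lies inside $J$, and its $Z$ part lies outside $J$. Since $t$ commutes with all of $T_Z$, its $X$ part is zero. So $t$ lies in $T_Z$ and vanishes on $J$, which gives $t=0$. ∎

Taking $T=\mathcal S$ leaves $2^k-1$ nonzero words in $\mathcal C_Z$, each of weight at least $d$. For $k=o(d)$ and $\gamma=0$, the union bound of [6, 9] then already gives maximal thresholds. The work below is needed for defects and for large $k$.

## III. Deformed topological codes

Call a code *$(D,\nu,w)$-local* if three conditions hold:

- Its qubits sit at points of $\mathbb Z^D/\Gamma$ for some subgroup $\Gamma$.
- Each point holds at most $\nu$ qubits.
- $\mathcal S$ is generated by checks of $\ell_\infty$-diameter at most $w$.

This covers open boundaries, tori and twisted tori. It also covers connected bivariate bicycle codes of fixed check weight, with one lattice direction for each monomial.

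**Theorem 1.** *There is a constant $c=c(D,\nu,w)>0$ with the following property. Take any $(D,\nu,w)$-local stabilizer code, and deform it by Lemma 1 so that it has no nontrivial $Z$-type stabilizer. Let $0<\epsilon\le\frac12$ and*

$$\gamma_\epsilon=c\left(\frac{\epsilon}{\ln^2(1/\epsilon)}\right)^{D}.$$

*If $z\le1-\epsilon$ and $\gamma\le\gamma_\epsilon$, then for monitoring, and for Pauli noise with a suitable decoder,*

$$P_{\rm fail}\le 2n\,2^{-\gamma_\epsilon d}.\tag{2}$$

*For Pauli noise and fixed $\epsilon$, there is also a polynomial-time decoder with $P_{\rm fail}\le2n\exp(-c'd^{1/(7D)})$, where $c'=c'(D,\nu,w,\epsilon)>0$.*

The deformation does not depend on the noise rates. Informally, a measurement basis that reveals no stabilizer cannot destroy the information until nearly every qubit has been measured.

**Corollary 1.** *Every family of $(D,\nu,w)$-local stabilizer codes with $d/\log n\to\infty$ has Hadamard deformations with*

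$$p_m^{th}=1,\qquad p^{th}(\infty)=\tfrac12,\qquad p^{th}(\eta)\ge\tfrac12-O\big(\eta^{-1/(2D)}\ln\eta\big)\quad(\eta\to\infty).$$

*If $d\ge n^{\Omega(1)}$, the last two statements hold with polynomial-time decoding.*

*Proof.* For $\gamma=0$, Eq. (2) applies to every $z<1$. At bias $\eta$ we have $\gamma\le1/\eta$. This is at most $\gamma_\epsilon$ when $\epsilon$ is a large enough constant times $\eta^{-1/D}\ln^2\eta$. Finally, $p\le\frac12-\delta$ implies $z\le1-2\delta^2$. ∎

### A. A single window

Let $\mathrm{dist}(u,v)$ be the $\ell_\infty$-distance between two qubits, divided by $w$ and rounded up. It obeys the triangle inequality, and each check has diameter at most one.

Fix a qubit $v$. Let $B_s=B_s(v)$ be the set of qubits within distance $s$ of $v$, and let $\Sigma_s=B_s\setminus B_{s-1}$. For an integer $r\ge1$, put

$$M=\nu(4wr+1)^D,\qquad K=r/\ln M.$$

Every ball of radius $2r$ has at most $M$ qubits.

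An *$s$-solution* is a set $x\subseteq B_s$ such that $Z(x)$ commutes with every check supported inside $B_s$. The $s$-solutions form a vector space. For $s\le r$, intersecting an $r$-solution with $B_s$ gives an $s$-solution.

**Lemma 2.** *Suppose that no nonzero word of $\mathcal C_Z$ lies inside $B_r(v)$. Then there is a family $\mathcal F_v$ of nonempty subsets of $B_r(v)$ such that:*

*i) every $r$-solution containing $v$ contains a member of $\mathcal F_v$;*

*ii) $\sum_{F\in\mathcal F_v}z^{|F|}\le(1+z^K)^M-1$ for all $0\le z\le1$.*

*Proof.* Let $\mathcal F_v$ consist of all nonzero $s$-solutions $x$, with $1\le s\le r$, that satisfy $|x|\ge K|x\cap\Sigma_s|$.

For i) we use ball growing [11]. Let $x$ be an $r$-solution containing $v$, and put $t_s=|x\cap B_s|$. Suppose no $x\cap B_s$ lies in $\mathcal F_v$. Then $t_s<K(t_s-t_{s-1})$ for every $1\le s\le r$, and so $t_{s-1}<e^{-1/K}t_s$. This gives $1\le t_0<e^{-r/K}M=1$, a contradiction.

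For ii), consider an $s$-solution that misses $\Sigma_s$. It lies in $B_{s-1}$, and every check meeting $B_{s-1}$ lies inside $B_s$. So it belongs to $\mathcal C_Z$, and is zero by hypothesis. By linearity, an $s$-solution is determined by its restriction to $\Sigma_s$. The members of $\mathcal F_v$ at radius $s$ therefore contribute at most

$$\sum_{\emptyset\ne y\subseteq\Sigma_s}z^{K|y|}=(1+z^K)^{|\Sigma_s|}-1.$$

Now sum over $s$, using $\sum_s(a_s-1)\le\prod_sa_s-1$ for numbers $a_s\ge1$. ∎

### B. Proof of Theorem 1

We prove Eq. (2) here. The polynomial-time decoder is given in Appendix A.

**Choice of scale:** Put $\Delta=8^D$ and $q=(4e\Delta)^{-2\Delta}$. Take $r=\lceil C\epsilon^{-1}\ln^2(1/\epsilon)\rceil$. Then $\ln M=O(\ln C+\ln(1/\epsilon))$, so a large enough $C=C(D,\nu,w)$ ensures $\epsilon r\ge\ln M\cdot\ln(4M^2/q)$. Hence $z^K\le q/(4M^2)$, and

$$(1+z^K)^M-1\le 2Mz^K\le\frac q{2M}.\tag{3}$$

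Choose $c$ so that $\gamma_\epsilon\le q/(2M)$ for all $\epsilon$. If $d\le M$, Eq. (2) is trivial. Otherwise Lemma 2 applies at every $v$, because every nonzero word of $\mathcal C_Z$ is a nontrivial logical operator. This is the only use we make of the deformation.

**Bad blocks:** Call $v$ *bad* if $B_r(v)$ contains a defect or some member of $\mathcal F_v$ is spoiled. Choose a maximal set of qubits, called centers, at pairwise distance greater than $r$. Partition the qubits into *blocks* by assigning each to a center within distance $r$. A block is bad if it contains a bad qubit. By Eqs. (1) and (3) and Lemma 2,

$$\Pr[\text{a given block is bad}]\le\gamma M+M\cdot\frac q{2M}\le q.\tag{4}$$

Call two blocks adjacent if their centers are within distance $4r$. Blocks that meet a common check are adjacent. Whether a block is bad depends only on the noise within distance $2r$ of its center, so pairwise nonadjacent blocks are independent.

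For any integer $\lambda\ge1$, at most $(2\lambda)^D$ centers lie within distance $\lambda r$ of a qubit. To see this, lift them to a cube of side $2\lambda rw$ in $\mathbb Z^D$. Cover that cube by $(2\lambda)^D$ cubes of side $rw$, each of which holds at most one lift. In particular, every block has fewer than $\Delta$ neighbors.

We will show that, in both models, failure implies the event

> $\mathcal E$: some connected set of at least $d/M$ blocks is at least half bad.

There are at most $n(e\Delta)^j$ connected sets of $j$ blocks. One that is at least half bad contains at least $j/(2\Delta)$ pairwise nonadjacent bad blocks, which can be chosen in at most $2^j$ ways. The usual cluster count [12] then gives

$$\Pr[\mathcal E]\le n\sum_{j\ge d/M}\big(2e\Delta\, q^{1/(2\Delta)}\big)^j\le2n\,2^{-d/M},$$

which implies Eq. (2).

We need one more observation. Given a nontrivial logical operator, split the blocks that it meets into connected components. No check meets two components, so the restriction to each component lies in $\mathcal N$. One of these restrictions is nontrivial, and its component has at least $d/M$ blocks.

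**Monitoring:** Let $\ell$ be an exposed nontrivial logical operator, and let $v$ be in its support. If $B_r(v)$ has no defect, then $\ell$ acts there as $Z(x)$, where $x$ is an $r$-solution that contains $v$ and consists of measured qubits. By Lemma 2, some member of $\mathcal F_v$ is spoiled. So every qubit in the support of $\ell$ is bad, and the observation gives $\mathcal E$.

**Pauli noise, first stage:** For each $v$, the decoder searches for a set $x\subseteq B_r(v)$ with two properties:

- $Z(x)$ reproduces the original syndrome on the checks inside $B_r(v)$.
- $|x\cap F|<|F|/2$ for all $F\in\mathcal F_v$.

If it finds one and $v\in x$, it applies $Z_v$. For fixed $\epsilon$, each search has constant size.

Suppose $v$ is not bad. Then the true error on $B_r(v)$ is $Z(x^*)$, and $x^*$ has both properties. If the set found disagreed with $x^*$ at $v$, then $x+x^*$ would be an $r$-solution containing $v$. It would therefore contain some $F\in\mathcal F_v$, giving

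$$|F|\le|x\cap F|+|x^*\cap F|<|F|.$$

So the error on $v$ is removed exactly. The residual error $\xi$ is supported on bad blocks.

**Pauli noise, second stage:** The decoder applies a Pauli operator $f$ that has the syndrome of $\xi$ and meets as few blocks as possible. Suppose $\xi+f$ is a nontrivial logical operator. Let $Q$ be the component given by the observation, and let $\ell\in\mathcal N$ be the restriction of $\xi+f$ to $Q$.

The operator $f+\ell$ has the right syndrome. It equals $\xi$ on $Q$ and $f$ elsewhere. By minimality, $\xi$ meets at least as many blocks of $Q$ as $f$ does. Every block of $Q$ is met by $\xi$ or by $f$, so at least half of them are bad. This is $\mathcal E$. ∎

### C. Translation-invariant codes

For a translation-invariant code, the deformation need not enlarge the unit cell. The XZZX code [5] is an instance.

**Theorem 2.** *Place $\nu$ qubits at each point of $\mathbb Z^D$, and fix finitely many finitely supported checks whose translates all commute. Suppose the resulting codes on tori of side $L$ satisfy $d/\log n\to\infty$ along some sequence of $L$. Then there is a set $J\subseteq\{1,\dots,\nu\}$ such that Hadamard gates on the qubits $J$ of every cell give all the conclusions of Corollary 1 along that sequence.*

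*Proof.* Let $T$ be the space of finitely supported Pauli operators on $\mathbb Z^D$ that commute with all checks. On a large torus of the sequence, any two given elements of $T$ have weight below $d$. They are therefore stabilizers, and commute.

In the polynomial formalism [13], $T$ is thus a submodule of $R^{2\nu}$, where $R$ is the ring of Laurent polynomials over $\mathbb F_2$ in $D$ variables. Any two elements $(a|b),(a'|b')\in T$ satisfy $\sum_i(\bar a_ib'_i+\bar b_ia'_i)=0$, where the bar inverts the variables. This relation extends to the span of $T$ over the fraction field of $R$.

The proof of Lemma 1 applies over that field, with the $\nu$ positions in a cell in place of the qubits. It gives a set $J$ such that the deformed $T$ has no nonzero $Z$-type element.

For fixed $r$ and large $L$, a word of $\mathcal C_Z$ inside a ball of radius $r$ lifts to a $Z$-type element of the deformed $T$, and is therefore zero. So the hypothesis of Lemma 2 holds everywhere, and the proof of Theorem 1 applies. ∎

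### D. Why a deformation is needed

In the setting of [1], each qubit is measured in $X$, $Y$ or $Z$ with probability $p\alpha_X$, $p\alpha_Y$ or $p\alpha_Z$. The frequencies sum to one and are the same on all qubits.

**Proposition 1.** *For every integer $t\ge1$, there is a translation-invariant local 2D stabilizer code, with $d=L$ on the $L\times L$ torus, such that $p_m^{th}\le(\ln2)/t$ for all frequencies $(\alpha_X,\alpha_Y,\alpha_Z)$.*

*Proof.* Encode each edge qubit of the toric code in a repetition code of length $3t$, so that $Z$ on any one of its qubits represents the edge operator $Z_e$. Apply single-qubit Clifford gates so that the representative is $X$ on $t$ of these qubits, $Y$ on another $t$, and $Z$ on the rest.

Each $Z_e$ is then measured independently with probability at least

$$1-\prod_{P=X,Y,Z}(1-p\alpha_P)^t\ge1-e^{-pt}.$$

For $p>(\ln2)/t$, this exceeds the bond percolation threshold $\frac12$ [14]. A noncontractible $Z$ loop is then measured with probability tending to one. ∎

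## IV. Deformed codes without locality

Let $\Lambda=\mathcal N/\mathcal S$. Let $\Lambda(A)$ be the subspace of logical classes that have a representative supported in $A$. Let $h(A)$ be half the rank of $\omega$ on $\Lambda(A)$, which is the number of logical qubits recoverable from $A$.

An *automorphism* is a permutation of the qubits, possibly combined with single-qubit Clifford gates, that preserves $\mathcal S$. An *information set* of a $k$-dimensional classical code is a set of $k$ coordinates that determines the codeword.

**Theorem 3.** *Let an $[[n,k]]$ stabilizer code and an integer $K$ satisfy one of the following.*

*a) Every orbit of qubits under the automorphism group has size at least $s$, and $K=\lfloor\sqrt{s/k}/110\rfloor$.*

*b) Every set $A$ has $h(A)\le\rho|A|$, and $K=\lfloor1/(4\rho\log_2(2k))\rfloor$.*

*Then after some Hadamard deformation, $\mathcal C_Z$ has dimension $k$ and has $K$ disjoint information sets. In both noise models with $\gamma=0$,*

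$$P_{\rm fail}\le(1+z^K)^k-1.\tag{5}$$

*In particular, a family has deformations with $p_m^{th}=1$ and $p^{th}(\infty)=\frac12$ if $k\log^2(2k)=o(s)$ in case a), or if $\rho\log^2(2k)\to0$ in case b).*

Physically, there are $K$ disjoint sets of $k$ qubits, and any one of them receives the whole logical state when all other qubits are measured. The basis is the same for every set. Case a) applies with $s=n$ to transitive codes, and with $s=\Omega(n)$ to group codes with boundedly many qubits per group element.

The difficulty is that a small set of qubits may support many independent logical operators, even when the distance is large. We will collect these operators in an isotropic subspace and remove them with Lemma 1.

### A. Covers

Call a subspace $W\subseteq\Lambda$ an *$\alpha$-cover* if

$$\dim\Lambda(B)-\dim\big(\Lambda(B)\cap W\big)\le\alpha|B|\qquad\text{for every set }B.$$

**Lemma 3.** *If $\Lambda$ has an isotropic $\alpha$-cover, then the conclusions of Theorem 3 through Eq. (5) hold with $K=\lfloor1/\alpha\rfloor$.*

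*Proof.* Let $W$ be the cover, and apply Lemma 1 to its preimage in $\mathcal N$. After the deformation, $\mathcal C_Z$ embeds in $\Lambda$ as an isotropic subspace that meets $W$ only in zero. So $\dim\mathcal C_Z\le k$. Equality holds because $\mathcal C_Z$ is cut out by $n-k$ equations.

The words supported in a set $B$ embed in $\Lambda(B)/(\Lambda(B)\cap W)$. They therefore form a space of dimension at most $\alpha|B|$.

Edmonds' theorem [15] states that the columns of a rank-$k$ matrix contain $K$ disjoint bases if and only if $|B|\ge K(k-\operatorname{rank}B^c)$ for every set $B$ of columns. For a generator matrix of $\mathcal C_Z$, the quantity $k-\operatorname{rank}B^c$ is the dimension of the space of words supported in $B$. So there are disjoint information sets $I_1,\dots,I_K$.

In both models, failure requires a spoiled nonzero word of $\mathcal C_Z$. For dephasing, this holds for the minimum-weight decoder. Eq. (5) is trivial for $K=0$. Otherwise, Eq. (1) and the inequality of arithmetic and geometric means give

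$$P_{\rm fail}\le\sum_{0\ne x\in\mathcal C_Z}\prod_{j=1}^Kz^{|x\cap I_j|}\le\frac1K\sum_{j=1}^K\sum_{0\ne x\in\mathcal C_Z}z^{K|x\cap I_j|}=(1+z^K)^k-1.\qquad∎$$

We build the isotropic cover recursively. A *logical system* is a symplectic space $\Lambda$ of dimension $2k$, with subspaces $\Lambda(A)$ that increase with $A$ and satisfy $\Lambda(\emptyset)=0$. Covers of a logical system are defined as above.

**Lemma 4.** *For every logical system and every $\alpha>0$, there is a set $A$ with $|A|\le2k/\alpha$ such that $\Lambda(A)$ is an $\alpha$-cover.*

*Proof.* Let $A$ maximize $\dim\Lambda(A)-\alpha|A|$. Comparison with the empty set bounds $|A|$. Comparison with $A\cup B$ gives $\dim(\Lambda(A)+\Lambda(B))-\dim\Lambda(A)\le\alpha|B|$, which is the cover condition. ∎

The *reduction* of a logical system by a subspace $W$ is the system

$$\Lambda'=W/(W\cap W^\perp),\qquad \Lambda'(A)=\text{the image of }\Lambda(A)\cap W.$$

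Its dimension $2k'$ is the rank of $\omega$ on $W$. The rank of the pairing between $\Lambda'(A)$ and $\Lambda'(A')$ is at most the rank between $\Lambda(A)$ and $\Lambda(A')$.

**Lemma 5.** *Let $W$ be an $\alpha$-cover, and let $I'$ be an isotropic $\alpha'$-cover of the reduction by $W$. Then the preimage $I\subseteq W$ of $I'$ is an isotropic $(\alpha+\alpha')$-cover.*

*Proof.* The form on $W$ is pulled back from $\Lambda'$, so $I$ is isotropic. The codimension of $\Lambda(B)\cap W$ in $\Lambda(B)$ is at most $\alpha|B|$. The map $\Lambda(B)\cap W\to\Lambda'/I'$ has kernel $\Lambda(B)\cap I$, and its image has dimension at most $\alpha'|B|$. ∎

When $k=0$, the zero subspace is an isotropic $0$-cover. So it suffices to find, at each step, a cover whose reduction has $k'\le k/2$, and then add up the values of $\alpha$.

### B. Proof of Theorem 3

**Case b):** Apply Lemma 4 with $\alpha=4\rho$, and put $W=\Lambda(A)$. Then $k'=h(A)\le\rho|A|\le k/2$. The hypothesis on $h$ passes to the reduction. After at most $\log_2(2k)$ steps we obtain an isotropic $4\rho\log_2(2k)$-cover, and Lemma 3 applies.

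**Case a):** The automorphisms give a finite group $G$ acting on the qubits and on $\Lambda$. It preserves $\omega$, and $g\Lambda(A)=\Lambda(gA)$. Commutation depends only on the overlap of supports, so

$$\operatorname{rank}\,\omega\big|_{\Lambda(A)\times\Lambda(A')}\le2|A\cap A'|.\tag{6}$$

These properties pass to the reduction by any $G$-invariant subspace. We claim that they imply the existence of an invariant $32\sqrt{k/s}$-cover with $k'\le k/2$.

Apply Lemma 4 with $\alpha=4\sqrt{k/s}$, and put $U=\Lambda(A)$. Then $|A|\le\sqrt{ks}/2$, and every translate $gU$ is an $\alpha$-cover. To get an invariant subspace, we use the maximization argument familiar from Harder–Narasimhan filtrations [16]. For a subspace $Y\subseteq\Lambda$ and a uniformly random $g\in G$, define

$$\phi(Y)=\mathbb E_g\dim(Y\cap gU)-\tfrac78\dim Y.$$

This function is $G$-invariant. Since $(Y+Y')\cap gU$ contains $(Y\cap gU)+(Y'\cap gU)$, it also satisfies

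$$\phi(Y+Y')+\phi(Y\cap Y')\ge\phi(Y)+\phi(Y').\tag{7}$$

So the sum of two maximizers of $\phi$ is a maximizer. Hence there is a unique largest maximizer $W$, and it is $G$-invariant.

*The subspace $W$ is an $8\alpha$-cover.* Let $Y=\Lambda(B)$. Since $\phi(Y+W)\le\phi(W)$, Eq. (7) gives $\phi(Y)\le\phi(Y\cap W)$. Each $gU$ is an $\alpha$-cover, so

$$\tfrac18\dim Y-\alpha|B|\le\phi(Y)\le\phi(Y\cap W)\le\tfrac18\dim(Y\cap W).$$

This is the cover condition, with $8\alpha=32\sqrt{k/s}$.

*The reduction has $k'\le k/2$.* We use the fact that representatives with small overlap nearly commute, as in disjointness arguments [17]. Summing over the orbits $O$,

$$\mathbb E_g|A\cap gA|=\sum_O\frac{|A\cap O|^2}{|O|}\le\frac{|A|^2}s\le\frac k4.$$

By Eq. (6), there is a $g$ for which the pairing between $U$ and $gU$ has rank at most $k/2$.

Since $W$ is invariant and $\phi(W)\ge\phi(0)=0$, both $W\cap U$ and $W\cap gU$ have codimension at most $\frac18\dim W\le k/4$ in $W$. Restricting one argument of a bilinear form to a subspace lowers the rank by at most its codimension. Hence

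$$2k'=\operatorname{rank}\,\omega|_{W\times W}\le\frac k2+\frac k4+\frac k4=k.$$

This proves the claim. Iterating it and using Lemma 5 gives an isotropic cover with parameter at most

$$32\sqrt{k/s}\,\sum_{j\ge0}2^{-j/2}<110\sqrt{k/s}.$$

Lemma 3 now applies. In either case, the stated asymptotic condition gives $K/\log(2k)\to\infty$, so Eq. (5) tends to zero for every $z<1$. ∎

### C. The rate condition is sharp

**Proposition 2.** *There is a family of transitive stabilizer codes with $n=k\log_2^2k$ for which every Hadamard deformation has $p_m^{th}\le\frac12$.*

*Proof.* Take $k=2^t$ copies of the Shor code on a $t\times t$ array. In each copy, $X$ on a full row is a nontrivial logical operator. So is any product of one $Z$ from each row.

Either some row is entirely deformed, or every row contains an undeformed qubit. In both cases the deformed copy has a $Z$-type logical operator of weight $t$. The information therefore survives with probability at most $(1-p^t)^{2^t}$, which tends to zero for $p>\frac12$. ∎

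## V. Outlook

For local stabilizer codes of superlogarithmic distance, and for transitive stabilizer codes of sufficiently low rate, maximal robustness to measurement and dephasing is only a matter of choosing local bases. Several questions remain.

**Hashing bound:** At large bias, the hashing bound lies below $\frac12$ by an amount of order $\sqrt{\ln\eta/\eta}$. Corollary 1 has the weaker exponent $1/(2D)$, and we have not optimized constants. We do not know whether every topological stabilizer code has a deformation with exponent $1/2$.

**Nonlocal codes:** Theorem 3 assumes $\gamma=0$. It gives no efficient way to find the deformation or to decode. A finite-bias version for zero-rate LDPC codes on expanding graphs would need a replacement for Lemma 2, which relies on the slow growth of balls.

**Using the third basis:** Proposition 2 limits only Hadamard deformations. Allowing $Y$ measurements may weaken the rate condition of Theorem 3.

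**Other codes:** Lemma 1 needs commuting Pauli operators. We leave subsystem codes and non-abelian topological codes open.

## Appendix A: The polynomial-time decoder

We keep the first stage of section III B. We replace the second stage by a multiscale decoder in the style of Bravyi and Haah [18]. Put $a_j=8r\cdot100^j$.

**Levels of noise:** Let $E_0$ be the set of centers of bad blocks, and define

$$E_{j+1}=\{u\in E_j:\ a_j<\mathrm{dist}(u,u')\le20a_j\text{ for some }u'\in E_j\}.$$

The event $u\in E_j$ depends only on the noise within distance $2r+20\sum_{i<j}a_i<a_j/2$ of $u$. So the events $u\in E_j$ and $u'\in E_j$ are independent when $\mathrm{dist}(u,u')>a_j$.

Let $q_j=\max_u\Pr[u\in E_j]$ and $b=320^D$. Our count of centers gives $q_{j+1}\le b^{j+1}q_j^2$. Thus $y_j=b^{j+2}q_j$ satisfies $y_{j+1}\le y_j^2$. By Eq. (4), $y_0\le b^2q\le\frac12$. Therefore

$$\Pr[E_j\ne\emptyset]\le n\,2^{-2^j}.\tag{A1}$$

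**The decoder:** Locate each check at one of its qubits. Let $m$ be the least index with $\nu(18wa_m+1)^D\ge d$. For $j=0,\dots,m-1$, pass through the checks in order.

At a violated check, consider all currently violated checks within distance $6a_j$ of it. Use Gaussian elimination to test whether they form the syndrome of a Pauli operator supported within distance $6a_j$ of that check. If they do, apply such an operator. This procedure takes polynomial time and never creates a violation.

**Correctness:** We show by induction that, before level $j$, the remaining error is supported within distance $a_j$ of $E_j$, up to a stabilizer. This holds for $j=0$.

Let $u\in E_j\setminus E_{j+1}$. The error splits into a part $\xi_u$ within distance $2a_j$ of $u$ and a part at distance greater than $19a_j$. For different $u$, the parts $\xi_u$ are equal or disjoint.

The checks violated by $\xi_u$ are within distance $6a_j$ of each other and of every qubit of $\xi_u$. They are farther than $6a_j$ from all other violated checks. So the test succeeds when the first of them is reached, and removes exactly these violations. The product of $\xi_u$ with its correction, or $\xi_u$ alone if it violates no check, lies in $\mathcal N$. It is supported within distance $9a_j$ of $u$. That ball has fewer than $d$ qubits, so the product is a stabilizer.

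The rest of the error lies within distance $a_j$ of $E_{j+1}$. Any correction that it triggers lies within distance $8a_j<a_{j+1}$ of $E_{j+1}$. This completes the induction.

Decoding therefore succeeds whenever $E_m$ is empty. The definition of $m$ gives $d=O(2^{7Dm})$, with a constant depending on $D,\nu,w,\epsilon$. Eq. (A1) now yields the last bound of Theorem 1. ∎
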